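\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\hx}{\hat{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf The Exact Stepsize Threshold for the Last Iterate\\ of Single-call Polyak Extragradient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single-call Polyak extragradient method (SPolyakEG) with constant extrapolation stepsize $\gamma$ on monotone $L$-Lipschitz equations. The method converges for every $\gamma L<1$, and its best iterate has squared residual $O(1/K)$. Its last iterate has this worst-case rate if and only if $\gamma L\le 1/\sqrt3$. For every larger stepsize, the last iterate can be slower by a power of $K$.
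\end{abstract}

\noindent\textbf{Keywords:} Polyak stepsizes; single-call extragradient; last-iterate convergence; lower bounds

\smallskip
\noindent\textbf{Mathematics Subject Classification} 65K15, 47H05, 90C33

\section{Introduction}

Equations $F(x_\star)=0$ with a monotone $L$-Lipschitz operator describe smooth convex minimization, convex-concave min-max problems and monotone games. A solver for them is judged by its cost per iteration, by the stepsizes it tolerates, and by the residual of the point at which it stops.

The extragradient method \cite{Kor} evaluates $F$ twice per iteration. With stepsize $\gamma<1/L$, its last iterate satisfies $\|F(x_K)\|^2=O(1/K)$ \cite{GLG,COZ}. Popov's method \cite{Pop} needs only one evaluation. Its last iterate has the same rate for $\gamma L\le1/3$ \cite{GTG}, and more generally for $\gamma L<1/2$ \cite{COZ}. For $\gamma L\ge1/\sqrt3$ it fails to converge on a planar rotation; see \cite{She,NTV}.

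The correction step of extragradient can be replaced by a projection onto a separating halfspace \cite{SS}. Yoon et al.\ \cite{YCGL} interpret this projection as a Polyak stepsize. Li \cite{Li} combined it with Popov's extrapolation to obtain SPolyakEG, and proved a best-iterate rate $O(1/K)$ under the \emph{delayed critical condition}
\begin{equation}\label{eq:dcc}
\|F(\hx_k)-F(\hx_{k-1})\|\le A\|F(\hx_{k-1})\|,\qquad 0<A<1,
\end{equation}
on the extrapolation points $\hx_k$. This condition is verified in \cite{Li} for $\gamma L\le A(1-A)/(3-A)$, which is at most $5-2\sqrt6\approx0.101$. No last-iterate rate is given there for merely monotone operators. Since the projection never increases the distance to a solution, one may hope to use much larger stepsizes. We therefore ask:
\begin{quote}
For which stepsizes is the last iterate of SPolyakEG as fast as its best iterate?
\end{quote}

The answer differs from the range of convergence. Our contributions are as follows.
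\begin{itemize}
\item SPolyakEG converges, with best-iterate rate $O(1/K)$, on the whole extragradient range $\gamma L<1$. This range is sharp (Theorem~\ref{thm:conv} and Remark~\ref{rem:sharp}).
\item For $\gamma L\le1/\sqrt3$, the last iterate has rate $O(1/K)$ (Theorem~\ref{thm:last}). This includes the endpoint, where Popov's method does not converge.
\item For every $\gamma L>1/\sqrt3$, the worst-case squared residual of the last iterate is $\Omega(K^{-1+\vartheta})$ for some $\vartheta>0$. This remains true on trajectories that satisfy \eqref{eq:dcc} with an arbitrarily small $A$ (Theorem~\ref{thm:lower}).
\end{itemize}

The mechanism is the following. When $F(\hx_k)$ is dominated by a slowly varying component, the Polyak stepsize is close to $\gamma$, so the other components follow Popov's method. Above $1/\sqrt3$ they can sustain a small oscillation. A nonlinear operator can use this oscillation to excite further slow components, which in turn permit a larger oscillation.

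Slow last iterates are known for nonsmooth subgradient methods \cite{HLPR,ZG} and for optimistic multiplicative weights \cite{CFG}. Our proofs use three tools from earlier work: the transportation formula for monotone operators \cite{BSS,MS}, the comparison of suffix averages \cite{SZ}, and operator interpolation \cite{RTBG}.

\section{Preliminaries}

Throughout, $F:\R^d\to\R^d$ is monotone and $L$-Lipschitz:
\[
\ip{F(x)-F(z)}{x-z}\ge0,\qquad \|F(x)-F(z)\|\le L\|x-z\|\qquad(x,z\in\R^d).
\]
We fix a zero $x_\star$ of $F$ and write $R=\|x_0-x_\star\|$ and $[t]_+=\max\{t,0\}$. We identify $\CC^m$ with the Euclidean space $\R^{2m}$.

We use two classical facts \cite{BC}. By Minty's theorem, $I+\alpha F$ is bijective for every $\alpha\ge0$. By Kirszbraun's theorem, a nonexpansive map from a subset of $\R^d$ to $\R^d$ has a nonexpansive extension to $\R^d$. The next lemma combines known properties of $\varepsilon$-enlargements \cite{BSS,MS}.

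\begin{lemma}[Almost affine segments]\label{lem:affine}
For $x,z\in\R^d$ and $\tau\in[0,1]$,
\[
\|F((1-\tau)x+\tau z)-(1-\tau)F(x)-\tau F(z)\|^2\le4L\tau\ip{F(x)-F(z)}{x-z}.
\]
\end{lemma}

\begin{proof}
Put $\bar x=(1-\tau)x+\tau z$, $\bar f=(1-\tau)F(x)+\tau F(z)$ and $e=F(\bar x)-\bar f$. For any $y$, averaging the monotonicity inequalities for $(y,x)$ and $(y,z)$ gives
\[
\ip{F(y)-\bar f}{y-\bar x}+\tau(1-\tau)\ip{F(x)-F(z)}{x-z}\ge0 .
\]
For $y=\bar x-e/(2L)$, the first term is at most $-\|e\|^2/(4L)$.
\end{proof}

\section{The single-call Polyak extragradient algorithm}

Set $\hx_{-1}=x_0$ and $g_k=F(\hx_k)$. For $k\ge0$, the method computes
\begin{equation}\label{eq:alg}
\hx_k=x_k-\gamma g_{k-1},\qquad
\alpha_k=\gamma\frac{[\ip{g_k}{g_{k-1}}]_+}{\|g_k\|^2},\qquad
x_{k+1}=x_k-\alpha_kg_k .
\end{equation}
It stops at a solution if some $g_k$ vanishes, so we assume $g_k\ne0$. The stepsize in \eqref{eq:alg} is the one derived in \cite[Section~3.2]{Li}. The positive part is later dropped there, because it is inactive under \eqref{eq:dcc}. We do not assume \eqref{eq:dcc}, and so we keep it.

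\emph{In all proofs below we replace $F$ by $\gamma F$.} Thus $\gamma=1$, and $F$ is $q$-Lipschitz with $q=\gamma L$. We write
\[
D_k=g_k-g_{k-1},\qquad u_k=x_{k+1}-\hx_k=g_{k-1}-\alpha_kg_k,\qquad
d_k=\hx_{k+1}-\hx_k=-\alpha_kg_k-D_k .
\]
Lipschitz continuity gives $\|D_{k+1}\|\le q\|d_k\|$.

\begin{lemma}[One-step identities]\label{lem:id}
Let $m_k=[-\ip{g_k}{g_{k-1}}]_+$, so that $\alpha_km_k=0$. Then
\begin{align*}
\|g_{k-1}\|^2&=\|u_k\|^2+\alpha_k^2\|g_k\|^2,\\
\|D_k\|^2&=\|u_k\|^2+(1-\alpha_k)^2\|g_k\|^2+2m_k,\\
\|d_k\|^2&=\|u_k\|^2+\|g_k\|^2+2m_k .
\end{align*}
\end{lemma}

\begin{proof}
We have $\ip{u_k}{g_k}=-m_k$. Expand the squares of $g_{k-1}=u_k+\alpha_kg_k$, $D_k=(1-\alpha_k)g_k-u_k$ and $d_k=u_k-g_k$.
\end{proof}

\section{Convergence analysis}\label{sec:upper}

We first treat the best iterate. For the last iterate, we compare the method with a proximal point trajectory and show that $\alpha_k$ approaches $\gamma$ on average, at a polynomial rate.

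\subsection{Convergence on the extragradient range}

\begin{theorem}[Best iterate]\label{thm:conv}
If $\gamma L<1$, then $x_k$ converges to a zero of $F$, and
\[
\sum_{k\ge-1}\|F(\hx_k)\|^2\le\frac{4R^2}{\gamma^2(1-\gamma L)^2}.
\]
In particular, $\min_{k\le K}\|F(\hx_k)\|^2=O(1/K)$.
\end{theorem}

\begin{proof}
Monotonicity gives $\alpha_k\ip{g_k}{x_k-x_\star}\ge\alpha_k\ip{g_k}{g_{k-1}}=\alpha_k^2\|g_k\|^2$. Hence, as in \cite{Li},
\begin{equation}\label{eq:fejer}
\|x_{k+1}-x_\star\|^2\le\|x_k-x_\star\|^2-\alpha_k^2\|g_k\|^2,
\end{equation}
and $\sum_k\alpha_k^2\|g_k\|^2\le R^2$. Let $Z_n=(\sum_{k=0}^n\|D_k\|^2)^{1/2}$. Since $\|D_0\|\le q^2R$ and $\|D_{k+1}\|\le q(\alpha_k\|g_k\|+\|D_k\|)$, we have $Z_n\le q^2R+q(R+Z_n)$. By Lemma~\ref{lem:id}, $\|g_{k-1}\|\le\alpha_k\|g_k\|+\|D_k\|$. Therefore
\[
\Big(\sum_{k=0}^n\|g_{k-1}\|^2\Big)^{1/2}\le R+Z_n\le\frac{1+q^2}{1-q}R\le\frac{2R}{1-q}.
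\]
Moreover,
\begin{equation}\label{eq:Fx}
\|F(x_k)\|\le\|g_k\|+q\|g_{k-1}\|,
\end{equation}
which tends to zero. So the bounded sequence $(x_k)$ has a cluster point that is a zero of $F$. Applying \eqref{eq:fejer} to this zero proves convergence.
\end{proof}

\begin{remark}\label{rem:sharp}
The range cannot be enlarged. Take $\gamma=1$, $q\ge1$, $F(x)=\ii qx$ on $\CC$, and $x_0\ne0$. By induction, $x_k=\kappa_k\hx_{k-1}$ and $\hx_k=(\kappa_k-\ii q)\hx_{k-1}$, where $\kappa_0=1$ and $\kappa_{k+1}=\kappa_k^2/(\kappa_k^2+q^2)$. Thus $\|F(\hx_k)\|$ increases. For $q>1$ and $F(x)=qx$ on $\R$, the $g_k$ alternate in sign and $x_k=x_0$ for all $k$.
\end{remark}

\subsection{Comparison with a proximal trajectory}

In the rest of Section~\ref{sec:upper} we assume $3q^2\le1$, and $C$ denotes absolute constants. Condition \eqref{eq:dcc} is not available on this range: for $F(x)=\frac13(1+\ii\sqrt2)x$ on $\CC$ one finds $g_1\ne0=g_2$. We therefore use no a priori bounds on $\alpha_k\ge0$.

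Fix a window of indices $j,\dots,j+n$ with $j\ge0$ and $n\ge1$. Relabel it as $0,\dots,n$, and replace $F$ by $F(r\,\cdot)/r$ for a suitable $r>0$, so that
\begin{equation}\label{eq:norm}
\|g_{-1}\|^2+\|g_0\|^2=1 .
\end{equation}
Within the window we use only \eqref{eq:alg}, not the initialization. Note that $\|u_0\|\le1$ and $\|d_0\|^2\le2$.

Define a proximal trajectory with the same stepsizes by
\[
z_0=\hx_0,\qquad z_k=(I+\alpha_kF)^{-1}z_{k-1},\qquad h_k=F(z_k),
\]
and let $\Gamma_{k,l}=\ip{g_k-h_l}{\hx_k-z_l}\ge0$. Put
\[
X^2=\sum_{k=1}^n(1-\alpha_k)^2\|g_k\|^2,\qquad Y^2=\sum_{k=0}^n\|g_k\|^2,\qquad Z^2=\sum_{k=1}^n\|D_k\|^2 ,
\]
so that $X\le Z\le2Y$. Finally, let $s_k=\|d_k\|^2-3\|D_{k+1}\|^2\ge0$ for $k<n$, let $s_n=0$, and set
\begin{align}
\Lambda_k&=\|g_{k-1}-\alpha_kh_k\|^2+\big(3(1-\alpha_k)^2-\alpha_k^2\big)\|g_k\|^2\label{eq:L1}\\
&=\|u_k\|^2+3(1-\alpha_k)^2\|g_k\|^2-2\alpha_k\ip{g_{k-1}}{h_k}+\alpha_k^2\|h_k\|^2 .\label{eq:L2}
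\end{align}

\begin{lemma}[Energy estimates]\label{lem:energy}
With all sums over $1\le k\le n$:
\begin{enumerate}
\item[(i)] $\|h_k\|\le\|h_{k-1}\|\le\|g_0\|\le1$ and $\sum\|h_k-h_{k-1}\|^2\le1$;
\item[(ii)] $\sum(\Lambda_k+s_k)\le3$;
\item[(iii)] $Z^2\le1+4XY$ and $Y\le\sqrt{n+1}\,\|g_0\|+1+3Z$;
\item[(iv)] $Y^2+\sum\alpha_k\Gamma_{k,k}+\sum\alpha_k^2\|h_k\|^2\le Cn$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\ip{h_k-h_{k-1}}{h_k}\le0$, by monotonicity if $\alpha_k>0$ and trivially otherwise. Hence $\|h_k\|^2+\|h_k-h_{k-1}\|^2\le\|h_{k-1}\|^2$. Also $h_0=g_0$.

(ii) From $x_k-z_{k-1}=x_{k+1}-z_k+\alpha_k(g_k-h_k)$ and $x_{k+1}=\hx_k+u_k$ we get
\[
\|x_k-z_{k-1}\|^2-\|x_{k+1}-z_k\|^2=2\alpha_k\Gamma_{k,k}+\|g_{k-1}-\alpha_kh_k\|^2-\|u_k\|^2 .
\]
Since $x_1-z_0=u_0$, summation gives
\begin{equation}\label{eq:track}
\sum\big(2\alpha_k\Gamma_{k,k}+\|g_{k-1}-\alpha_kh_k\|^2\big)\le1+\sum\|u_k\|^2\le1+Z^2 .
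\end{equation}
By Lemma~\ref{lem:id}, the second term of \eqref{eq:L1} equals
\[
3\|D_k\|^2-\|d_k\|^2-\|u_k\|^2+\|g_k\|^2-\|g_{k-1}\|^2-4m_k .
\]
Summing and using the first inequality in \eqref{eq:track}, we obtain
\[
\sum(\Lambda_k+s_k)\le1+3\|D_1\|^2-\|d_n\|^2+\|g_n\|^2\le1+\|d_0\|^2\le3 .
\]

(iii) We have $\|D_k\|^2=2\ip{D_k}{g_k}+\|g_{k-1}\|^2-\|g_k\|^2$. Whether or not $\alpha_k=0$,
\[
\ip{D_k}{g_k}\le|1-\alpha_k|\,\|g_k\|\,(\|g_k\|+\|g_{k-1}\|).
\]
Summation and Cauchy--Schwarz give the first bound. Considering $\alpha_k\ge1$ and $\alpha_k<1$ separately, we also have
\[
\|g_k\|\le\|h_k\|+\alpha_k\|g_k-h_k\|+|1-\alpha_k|\,\|g_k\|\le\|g_0\|+\|g_{k-1}-\alpha_kh_k\|+2\|D_k\| .
\]
The second bound now follows from \eqref{eq:track}.

(iv) If $\alpha_k\ge4$, then \eqref{eq:L1} gives $\Lambda_k\ge(1-\alpha_k)^2\|g_k\|^2$. Using \eqref{eq:L2} for $\alpha_k<4$, we obtain for every $k$
\begin{equation}\label{eq:crude}
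\Lambda_k\ge(1-\alpha_k)^2\|g_k\|^2-8\|g_{k-1}\| .
\end{equation}
Thus $X^2\le3+8\sqrt n\,Y$. By (iii), $Y^2\le Cn+CXY$. Hence $Y^2\le Cn+CX^2\le Cn+C\sqrt n\,Y$, and so $Y^2\le Cn$. The other two sums are bounded by means of \eqref{eq:track}.
\end{proof}

\subsection{Stabilization of the Polyak stepsize}

Let $a=n^{-1/18}$, and assume for now that $a\le1/4$. Call $k\in\{1,\dots,n\}$ \emph{active} if $\alpha_k\ge a$. Let $\mathcal P$ be the set of $k$ such that $k-1$ and $k$ are both active.

Let $\beta_kh_k$, with $\beta_k\in[0,1]$, be the projection of $g_k$ onto the segment $[0,h_k]$. Put
\[
\psi_k=\ip{g_k}{h_k},\qquad \nu_k=\beta_k\|h_k\|\le\min\{\|g_k\|,1\}.
\]
The next lemma says that, on average, $D_k$ is orthogonal to $h_k$ and motion along $h_k$ does not change $F$.

\begin{lemma}[The drift direction]\label{lem:flat}
We have
\begin{equation}\label{eq:flat1}
\sum_{k\in\mathcal P}\big(|\ip{D_k}{h_k}|+(\nu_k-\nu_{k-1})^2\big)\le Ca^2n .
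\end{equation}
Moreover, there are $\eta_k\ge0$ with $\sum\eta_k^2\le Ca^2n$ such that
\begin{equation}\label{eq:flat2}
\sqrt3\,\|D_{k+1}\|\le\|d_k+\beta_kh_k\|+\eta_k\qquad\text{whenever }k+1\in\mathcal P .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Distant pairs.} Let $k_1<\dots<k_m$ be the active indices, and let $t_0=\lceil a^{-4}\rceil$. Fix $t\in\{t_0,t_0+1\}$. We write $\sum'$ for sums over the pairs $(k,l)=(k_i,k_{i+t})$ with $i\le m-t$. For such a pair, let
\[
T=\sum_{k<p\le l}\alpha_p\ge at\ge a^{-3},\qquad \bar h=\frac{z_k-z_l}{T},\qquad \omega=\operatorname{diam}\{h_k,\dots,h_l\}\le2 .
\]
The vector $\bar h$ is a convex combination of $h_{k+1},\dots,h_l$. Each index $p$ lies in at most $t$ of the intervals $(k,l]$, and $\sqrt n=a^9n$. Hence
\begin{equation}\label{eq:omega}
{\sum}'\omega^2\le2t\sum_{p=1}^n\|h_p-h_{p-1}\|\le2t\sqrt n\le Ca^5n .
\end{equation}
Next, $\hx_k-\hx_l=\sum_{k<p\le l}\alpha_pg_p-u_k+u_l$ and $\alpha_p\|g_p\|^2\le\|g_{p-1}\|\|g_p\|$. By Jensen's inequality,
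\begin{equation}\label{eq:speed}
{\sum}'\frac{\|\hx_k-\hx_l\|^2}{T^2}\le\frac3a\sum_{p=1}^n\alpha_p\|g_p\|^2+6Y^2\le\frac{Cn}a .
\end{equation}
Expanding the inner products shows that
\[
\Gamma_{k,l}+\Gamma_{l,k}=\Gamma_{k,k}+\Gamma_{l,l}+\ip{g_k-g_l}{z_k-z_l}+\ip{h_k-h_l}{\hx_k-\hx_l}.
\]
Consequently $0\le\Gamma_{k,l}/T\le\psi_k-\psi_l+e_{k,l}$, where
\[
e_{k,l}=a^3(\Gamma_{k,k}+\Gamma_{l,l})+\omega\big(\|g_k\|+\|g_l\|+\|\hx_k-\hx_l\|/T\big).
\]
By Lemma~\ref{lem:energy}(iv), the sum of $\Gamma_{k,k}$ over active $k$ is at most $Cn/a$. With \eqref{eq:omega} and \eqref{eq:speed}, this gives $\sum'e_{k,l}\le Ca^2n$. The sum $\sum'(\psi_k-\psi_l)$ telescopes, and is at most $2\sqrt t\,Y\le Ca^2n$. Since $|\psi_k-\psi_l|\le\psi_k-\psi_l+2e_{k,l}$, we conclude that
\begin{equation}\label{eq:pairs}
{\sum}'\big(\Gamma_{k,l}/T+|\psi_k-\psi_l|\big)\le Ca^2n .
\end{equation}

\emph{Proof of \eqref{eq:flat1}.} Compare both $\psi_{k_i}$ and $\psi_{k_{i+1}}$ with $\psi_{k_{i+t_0+1}}$, and apply \eqref{eq:pairs} for both values of $t$. The indices $i>m-t_0-1$ contribute at most $2\sqrt{t_0+1}\,Y$. Thus $\sum_{\mathcal P}|\psi_k-\psi_{k-1}|\le Ca^2n$.

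Now $\ip{D_k}{h_k}=\psi_k-\psi_{k-1}-\ip{g_{k-1}}{h_k-h_{k-1}}$, and the last terms have absolute sum at most $Y$. Also, $\nu_k^2$ is the value at $(\psi,H)=(\psi_k,\|h_k\|^2)$ of the function $\min\{[\psi]_+,H\}^2/H$, read as $0$ when $H=0$. This function is $2$-Lipschitz in $\psi$ and $1$-Lipschitz in $H$. Therefore
\[
(\nu_k-\nu_{k-1})^2\le|\nu_k^2-\nu_{k-1}^2|\le2|\psi_k-\psi_{k-1}|+\|h_{k-1}\|^2-\|h_k\|^2 ,
\]
and \eqref{eq:flat1} follows.

\emph{Proof of \eqref{eq:flat2}.} Take $t=t_0$. For the last $t_0\le Ca^2n$ active indices, $\eta_k=1$ suffices. Any other $k$ with $k+1\in\mathcal P$ begins a pair $(k,l)$. Put $\tau=\beta_k/T\le a^3$ and
\[
P=(1-\tau)\hx_k+\tau z_l,\qquad P'=(1-\tau)\hx_{k+1}+\tau z_{k+1}.
\]
Since $z_{k+1}-z_l=T\bar h-\alpha_{k+1}h_{k+1}$,
\[
\|P'-P-d_k-\beta_kh_k\|\le a^3\|d_k\|+\omega+a^3\alpha_{k+1}\|h_{k+1}\| .
\]
By Lemma~\ref{lem:affine},
\[
\|F(P')-F(P)-D_{k+1}\|\le a^3\|D_{k+1}\|+\omega+2\sqrt{\Gamma_{k,l}/T}+2\sqrt{a^3\Gamma_{k+1,k+1}} .
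\]
Let $\eta_k$ be the first right-hand side plus $\sqrt3$ times the second. Then \eqref{eq:flat2} follows from $\sqrt3\|F(P')-F(P)\|\le\|P'-P\|$. The bound on $\sum\eta_k^2$ follows from $\|d_k\|\le\|g_{k-1}\|+\|g_k\|$, Lemma~\ref{lem:energy}(iv), \eqref{eq:omega} and \eqref{eq:pairs}.
\end{proof}

We now combine this lemma with a logarithmic potential.

\begin{lemma}[The Polyak stepsize approaches $\gamma$]\label{lem:settle}
For every $n\ge1$, we have $X^2\le Cn^{17/18}$.
\end{lemma}

\begin{proof}
If $a>1/4$, then $n$ is bounded and $X\le2Y\le C$. So let $a\le1/4$. For $b>0$, define $\phi(b,0)=0$ and
\[
\phi(b,\nu)=\nu^2\log(b^2/\nu^2)\quad(0<\nu\le b),\qquad \phi(b,\nu)=b^2-\nu^2\quad(\nu\ge b).
\]
This function satisfies $|\partial_\nu\phi|\le2\max\{b,\nu\}$. It is concave in $b^2$, with derivative $\min\{1,\nu^2/b^2\}$. For $\nu\le b$ and $b'>0$ we have
\begin{equation}\label{eq:phi}
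0\le\phi(b,\nu)\le\min\{b\nu,\ b^2/2\},\qquad \phi(b',\nu)-\phi(b,\nu)\le\frac{\nu^2}{b^2}(b'^2-b^2).
\end{equation}
Set $W_0=W_n=0$, and for $1\le k<n$ set
\[
W_k=\begin{cases}
-\|g_k\|^2&\text{if $k$ is inactive},\\
\|g_k\|^2&\text{if $k$ is active and $k+1$ is inactive},\\
\phi(\|g_k\|,\nu_k)&\text{if $k$ and $k+1$ are active}.
\end{cases}
\]
By Lemma~\ref{lem:energy}(ii), it suffices to prove
\begin{equation}\label{eq:step}
\Lambda_k+s_k\ge(1-\alpha_k)^2\|g_k\|^2+W_{k-1}-W_k-E_k\qquad(1\le k\le n)
\end{equation}
with errors satisfying $\sum E_k\le Can$.

We first dispose of the boundary. We have $W_0-W_1\le\|g_1\|^2\le4$, and $W_{n-1}\le\|g_{n-1}\|$ if $n$ is active. So for $k=1$, and for an active $k=n$, \eqref{eq:crude} gives \eqref{eq:step} with $E_k=C\sqrt n$.

\emph{Case 1: $k$ is inactive.} Here $2(1-\alpha_k)^2-\alpha_k^2\ge1$ and $W_{k-1}-W_k\le\|g_{k-1}\|^2+\|g_k\|^2$. By \eqref{eq:L1}, we may take $E_k=2a\|g_{k-1}\|$.

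In the remaining cases $k$ is active and $1<k<n$, so $W_k\ge0$.

\emph{Case 2: $k-1$ is inactive.} By \eqref{eq:L1} and Lemma~\ref{lem:id}, $\Lambda_k\ge3(1-\alpha_k)^2\|g_k\|^2-\|g_{k-1}\|^2$. We may take $E_k=0$.

\emph{Case 3: $k\in\mathcal P$ and $\alpha_k>1/a$.} Since $\alpha_k\ge4$, we have $\Lambda_k\ge(1-\alpha_k)^2\|g_k\|^2$. Also $\nu_k\le\|g_k\|\le a\|g_{k-1}\|$ and $W_{k-1}\le\|g_{k-1}\|\nu_{k-1}$. We may take $E_k=a\|g_{k-1}\|^2+\|g_{k-1}\||\nu_k-\nu_{k-1}|$.

In the last two cases $k\in\mathcal P$ and $\alpha_k\le1/a$. Since $m_k=0$, \eqref{eq:L2} gives
\begin{equation}\label{eq:L3}
\Lambda_k\ge(1-\alpha_k)^2\|g_k\|^2+\|D_k\|^2-2\alpha_k\psi_k+\alpha_k^2\|h_k\|^2-\tfrac2a|\ip{D_k}{h_k}| .
\end{equation}

\emph{Case 4: $k+1$ is inactive.} Then $\|D_{k+1}\|^2\ge\|g_k\|^2+(1-2\alpha_{k+1})\|g_{k+1}\|^2\ge\|g_k\|^2$. So $s_k\ge0$ forces $\|u_k\|^2\ge2\|g_k\|^2$. Using $\alpha_k^2\le2+2(1-\alpha_k)^2$ in Lemma~\ref{lem:id}, we get $\|g_{k-1}\|^2\le2\|D_k\|^2$. Hence $W_{k-1}\le\|D_k\|^2$ by \eqref{eq:phi}. Moreover, $-2\alpha_k\psi_k+\alpha_k^2\|h_k\|^2\ge-\|g_k\|^2=-W_k$. We may take $E_k=\frac2a|\ip{D_k}{h_k}|$.

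\emph{Case 5: $k+1$ is active.} By \eqref{eq:flat2} and $d_k=-\alpha_kg_k-D_k$,
\[
s_k\ge2\alpha_k\beta_k\psi_k-\beta_k^2\|h_k\|^2-2|\ip{D_k}{h_k}|-\eta_k(2\|d_k\|+2+\eta_k).
\]
Add this to \eqref{eq:L3}. The definition of $\beta_k$ gives $(1-\beta_k)\psi_k\le(1-\beta_k)\beta_k\|h_k\|^2$. So the terms in $\psi_k$ and $\|h_k\|^2$ satisfy
\[
-2\alpha_k(1-\beta_k)\psi_k+(\alpha_k^2-\beta_k^2)\|h_k\|^2\ge(\alpha_k-\beta_k)^2\|h_k\|^2+2(\alpha_k-1)\nu_k^2 .
\]
Next, $2(\alpha_k-1)\|g_k\|^2=\|g_{k-1}\|^2-\|g_k\|^2-\|D_k\|^2$ and $\nu_k\le\|g_k\|$. By \eqref{eq:phi},
\[
\|D_k\|^2+2(\alpha_k-1)\nu_k^2\ge\frac{\nu_k^2}{\|g_k\|^2}\big(\|g_{k-1}\|^2-\|g_k\|^2\big)\ge\phi(\|g_{k-1}\|,\nu_k)-W_k .
\]
Replacing $\nu_k$ by $\nu_{k-1}$ inside $\phi$, we obtain \eqref{eq:step} with
\[
E_k=\big(\tfrac2a+2\big)|\ip{D_k}{h_k}|+\eta_k(2\|d_k\|+2+\eta_k)+2(\|g_{k-1}\|+1)|\nu_k-\nu_{k-1}| .
\]

In each case, Cauchy--Schwarz, $Y^2\le Cn$ and Lemma~\ref{lem:flat} bound the sum of the errors by $Can=Cn^{17/18}$.
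\end{proof}

\subsection{Last-iterate rate}

\begin{theorem}[Last iterate]\label{thm:last}
There is an absolute constant $C$ such that, if $\gamma L\le1/\sqrt3$, then for all $K\ge1$,
\[
\|F(x_K)\|^2+\|F(\hx_K)\|^2\le\frac{CR^2}{\gamma^2K}.
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:energy} and~\ref{lem:settle} give $Z^2\le1+4XY\le Cn^{35/36}$, and then $Y^2\le(n+1)\|g_0\|^2+Cn^{71/72}$. Undoing the normalization \eqref{eq:norm}, we obtain for all $j\ge0$ and $N\ge2$
\begin{equation}\label{eq:window}
\frac1N\sum_{k=j}^{j+N-1}\|g_k\|^2\le\|g_j\|^2+CN^{-1/72}\big(\|g_{j-1}\|^2+\|g_j\|^2\big).
\end{equation}
Let $S_N=\sum_{k=K-N+1}^K\|g_k\|^2$ for $1\le N\le K+2$, and let $b_N=\log(S_N/S_{N-1})\ge0$ for $N\ge2$. Apply \eqref{eq:window} with $j=K-N+1$ and divide by $S_N$. This gives
\[
\frac1N\le b_N+CN^{-1/72}\big(b_N+e^{b_{N+1}}-1\big)\qquad(2\le N\le K+1).
\]
We claim that
\[
\Big[\frac1N-b_N\Big]_+\le\Big[b_{N+1}-\frac1{N+1}\Big]_++CN^{-1-1/72}.
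\]
This is immediate if $b_N\ge1/N$ or $b_{N+1}\ge2/N$. Otherwise $b_N+e^{b_{N+1}}-1\le5/N$, and the claim follows from the previous inequality.

Summing the claim gives $\sum_{N=2}^{K+2}(b_N-1/N)\ge-C$. Hence $\log(S_{K+2}/S_1)\ge\log(K+2)-C$. By Theorem~\ref{thm:conv}, $\|g_K\|^2=S_1\le CR^2/(K+2)$. The same bound holds for $K=0$ by Theorem~\ref{thm:conv}, and \eqref{eq:Fx} completes the proof.
\end{proof}

\begin{remark}
This proof gives a very large constant. For $q\le1/2$, the potential argument of \cite{COZ,GTG} carries over and gives a small one. Put $f_k=F(x_k)$, with $\gamma=1$. Then $\ip{f_{k+1}-f_k}{g_k}\le0$ and
\[
2\|f_{k+1}-g_k\|^2\le\tfrac12\|D_k\|^2\le\|f_k-g_k\|^2+\|f_k-g_{k-1}\|^2 .
\]
Together these show that $\Phi_k=\|f_k\|^2+\|f_k-g_{k-1}\|^2$ is nonincreasing. Since $\Phi_{k+1}\le\frac32\|g_k\|^2+\|g_{k-1}\|^2$, Theorem~\ref{thm:conv} gives $\|F(x_K)\|^2\le40R^2/(\gamma^2K)$.
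\end{remark}

\section{Slow last iterates above the threshold}

Let $q>1/\sqrt3$. We build a trajectory from one fast block and $O(\log K)$ slow blocks, and then find an operator that generates it. The auxiliary symbols of Section~\ref{sec:upper} are no longer in use.

\subsection{A fast oscillation}

For $|\zeta|=1$ and $c=\operatorname{Re}\zeta$, put
\[
\lambda=\frac{\zeta(1-\zeta)}{2\zeta-1},\qquad\text{so that}\qquad
|\lambda|^2=\frac{2-2c}{5-4c},\qquad \mu:=\operatorname{Re}\lambda=\frac{(1-c)(1-2c)}{5-4c}.
\]
As $c\uparrow1/2$, we have $|\lambda|\downarrow1/\sqrt3$ and $\mu\downarrow0$. Fix a transcendental $\zeta$ with $\mu>0$ and $|\lambda|+8\mu\le\min\{q,1\}$. Then $\lambda$ is transcendental too. Popov's method for the map $x\mapsto\lambda x$ is
\[
p_0=\hat p_{-1}=1,\qquad \hat p_k=p_k-\lambda\hat p_{k-1},\qquad p_{k+1}=p_k-\lambda\hat p_k .
\]

\begin{lemma}[A neutral orbit]\label{lem:orbit}
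The sequences $(p_k)$ and $(\hat p_k)$ are bounded, $\inf_k|\hat p_k|>0$, and $\inf_k|\hat p_{k+m}-\hat p_k|>0$ for every $m\ge1$.
\end{lemma}

\begin{proof}
We have $\hat p_{k+1}=(1-2\lambda)\hat p_k+\lambda\hat p_{k-1}$. The characteristic roots are $\zeta$ and $-\lambda/\zeta$, so $\hat p_k=\kappa\zeta^k+o(1)$ for some $\kappa$. The first three terms $1$, $1-\lambda$, $1-2\lambda+2\lambda^2$ are not in geometric progression, so $\kappa\ne0$. Hence $|\hat p_k|\to|\kappa|>0$ and $|\hat p_{k+m}-\hat p_k|\to|\kappa||\zeta^m-1|>0$. Finally, $\hat p_k$ is an integer polynomial of degree $k+1$ in $\lambda$. So the $\hat p_k$ are nonzero and distinct.
\end{proof}

We let this orbit drift through new coordinates, so that it never returns close to its past. For an integer $N$ and standard basis vectors $e_{-1},\dots,e_{K+N}$ of $\CC^{K+N+2}$, put
\[
\epsilon=N^{-1/2},\qquad \xi_k=\epsilon(e_k+\dots+e_{k+N-1})\qquad(-1\le k\le K+1).
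\]
Let $1=a_{-1}=a_0\le a_1\le\cdots$ satisfy $a_{k+1}\le(1+\epsilon)a_k$. Given numbers $\alpha_k$, define $y_0=\hat y_{-1}=\xi_0$, $f_{-1}=\lambda\xi_0$, and
\begin{equation}\label{eq:fast}
\hat y_k=y_k-f_{k-1},\qquad f_k=y_k-a_{k+1}p_{k+1}\xi_{k+1},\qquad y_{k+1}=y_k-\alpha_kf_k .
\end{equation}

\begin{lemma}[The fast block]\label{lem:fast}
There are $B$ and $N_0$, depending only on $\lambda$, with the following property. Let $N\ge N_0$ and $-1\le l\le K$, and suppose $|1-\alpha_i|\le\epsilon$ for $0\le i<l$. Then
\[
\|f_l\|\le Ba_l,\qquad \|f_l-\lambda\hat y_l\|\le B\epsilon a_l ,
\]
and $\hat y_l$ is at distance at least $8B\epsilon a_l/\mu$ from each of $0,\hat y_{-1},\dots,\hat y_{l-1}$.
\end{lemma}

\begin{proof}
Implied constants depend only on $\lambda$, and we take $\epsilon\le1/2$. Let $\bar y_k=a_kp_k\xi_k$. Then $y_0=\bar y_0$ and $y_{k+1}-\bar y_{k+1}=(1-\alpha_k)f_k$. Since $\|\xi_{k+1}-\xi_k\|=\sqrt2\,\epsilon$,
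\[
f_k=(y_k-\bar y_k)+\lambda a_k\hat p_k\xi_k+O(\epsilon a_k).
\]
Induction gives $f_k=O(a_k)$ for $k\le l$. Therefore $f_k=\lambda a_k\hat p_k\xi_k+O(\epsilon a_k)$ and $\hat y_k=a_k\hat p_k\xi_k+O(\epsilon a_k)$ for $-1\le k\le l$. Choose $B$ so that the two displayed claims hold and $\|\hat y_k-a_k\hat p_k\xi_k\|\le B\epsilon a_k$.

It remains to separate $a_l\hat p_l\xi_l$ from $0$ and from $a_k\hat p_k\xi_k$, $k<l$, by $B'\epsilon a_l$, where $B'=2B+8B/\mu$. Fix an integer $M$ with $\sqrt M\inf_k|\hat p_k|\ge B'$, and let $N\ge M$. Separation from $0$ is then clear. If $l-k\ge M$, then $0\le\ip{\xi_k}{\xi_l}\le1-M/N$. So $\xi_l$ has distance at least $\sqrt M\epsilon$ from $\CC\xi_k$, which suffices. If $l-k<M$, the distance in question is at least $a_l(|\hat p_l-\hat p_k|-O(M\epsilon))$. By Lemma~\ref{lem:orbit}, this exceeds $B'\epsilon a_l$ once $N$ is large.
\end{proof}

\subsection{Slow rotations}

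Let $T\ge10^5$ be an integer, $\rho>0$, and $\omega=1/(10\sqrt T)$. A \emph{slow block} with parameters $(T,\rho)$ is the recursion in $\CC$ given by $\hat w_{-1}=w_0$, $v_{-1}=\ii\omega w_0$, and
\[
\hat w_k=w_k-v_{k-1},\qquad v_k=\ii\omega\hat w_k-\theta_k\sgn w_k,\qquad w_{k+1}=w_k-\alpha_kv_k .
\]
Here $\sgn w=w/|w|$ and $\sgn0=1$. The block is \emph{free} if $w_0=\rho$ and $\theta_k=0$ for all $k$. It is \emph{driven} if $w_0=0$, $\theta_k=\rho/T$ for $k<T$, and $\theta_k=0$ for $k\ge T$.

\begin{lemma}[The slow blocks]\label{lem:slow}
Let $0\le k\le2T$, and suppose $|1-\alpha_i|\le1/2$ for $i<k$. In a free or driven block, $|\hat w_k|\le3\rho$ and $|v_k-v_{k-1}|\le3\rho/T$. If the block is free or $k\ge T$, then also $|v_k|\ge\omega\rho/5$.
\end{lemma}

\begin{proof}
We show by induction that $|w_k|\le2\rho$ and $|v_{k-1}|\le3\omega\rho$. Both hold for $k=0$. If they hold at $k$, then $\theta_k\le100\omega^2\rho$ gives
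\begin{equation}\label{eq:v}
|v_k-\ii\omega w_k|\le103\omega^2\rho\le\omega\rho/10 ,
\end{equation}
so $|v_k|\le3\omega\rho$. From $w_{k+1}=(1-\ii\alpha_k\omega)w_k+\alpha_k\theta_k\sgn w_k+\ii\alpha_k\omega v_{k-1}$ we get
\[
\big||w_{k+1}|-|w_k|-\alpha_k\theta_k\big|\le\tfrac12\alpha_k^2\omega^2|w_k|+\alpha_k\omega|v_{k-1}|\le\frac{\rho}{10T}.
\]
Over $2T$ steps these errors total at most $\rho/5$. Hence $|w_{k+1}|\le1.7\rho$, which closes the induction. The same estimate gives $|w_k|\ge0.3\rho$ if the block is free or $k\ge T$. By \eqref{eq:v}, we then have $|v_k|\ge\omega\rho/5$. Finally, \eqref{eq:v} gives $|v_k-v_{k-1}|\le(4.5+206)\omega^2\rho\le3\rho/T$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Polynomial slowdown]\label{thm:lower}
Let $\gamma L>1/\sqrt3$ and $A\in(0,1)$. There are $\vartheta>0$ and $K_0$, depending only on $\gamma L$ and $A$, with the following property. For every $K\ge K_0$, there are a monotone $L$-Lipschitz operator $F$ on $\R^d$, with $d=O(K)$ and $F(0)=0$, and a point $x_0\ne0$, such that
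\[
\min\big\{\|F(x_K)\|^2,\ \|F(\hx_K)\|^2\big\}\ge\frac{\|x_0\|^2}{\gamma^2K^{1-\vartheta}} .
\]
Moreover, \eqref{eq:dcc} holds for $0\le k\le K$. In particular, the positive part in \eqref{eq:alg} is inactive at these steps.
\end{theorem}

\begin{proof}
\emph{Parameters.} Fix $N\ge N_0$ with $\epsilon\le A/2$. Put $b=B\epsilon$ and $\delta=(\epsilon^2/150)^2$. Let $K$ be large and $J=\lfloor\log_4K\rfloor$. Divide $\{0,\dots,K\}$ into consecutive stages $1,\dots,J$. Stage $j\ge2$ has length $T_j=2^{2J-j}$, and stage $1$ has the remaining length $T_1>K/2$. Then $T_j\ge2^J$ and $T_j+\dots+T_J\le2T_j$. Put
\[
T_0=T_1,\qquad A_0^2=1/\delta,\qquad A_j^2=(1+\delta)^{j-1}\ \ (j\ge1),\qquad \rho_j=bA_j\sqrt{T_j}.
\]
These amplitudes satisfy $\sum_{i<j}A_i^2=A_j^2/\delta$ for $j\ge1$. Set $a_k=A_j$ for $k$ in stage $j$, and $a_{K+1}=a_K$.

\emph{The trajectory.} Take the direct sum of the fast block \eqref{eq:fast} and slow blocks $0,\dots,J$ with parameters $(T_j,\rho_j)$ and frequencies $\omega_j$. Block $0$ is free. Block $j\ge1$ is zero before stage $j$, and is a driven block started at the beginning of that stage. Let $x_k$, $\hx_k$ and $g_k$ collect the components $(y,w)$, $(\hat y,\hat w)$ and $(f,v)$, respectively. The vector $g_k$ depends only on $\alpha_0,\dots,\alpha_{k-1}$. So we may define $\alpha_k$ recursively by the formula in \eqref{eq:alg}.

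We claim that $|1-\alpha_k|\le\epsilon$ for all $k\le K$. Suppose this holds before $k$, where $k$ lies in stage $j$. Lemmas~\ref{lem:fast} and~\ref{lem:slow} give, for large $K$,
\begin{equation}\label{eq:growth}
\|g_k\|^2\ge\sum_{i<j}\frac{b^2A_i^2}{2500}=\frac{b^2a_k^2}{2500\,\delta},\qquad
\|D_k\|^2\le4B^2a_k^2+\frac{9b^2}{2^J}\sum_{i\le j}A_i^2\le9B^2a_k^2 .
\end{equation}
By the choice of $b$ and $\delta$, it follows that $\|D_k\|\le\epsilon\|g_k\|$. This proves the claim. It also gives $\|D_k\|\le\frac{\epsilon}{1-\epsilon}\|g_{k-1}\|\le A\|g_{k-1}\|$.

\emph{The operator.} Let $S$ be multiplication by $\ii\operatorname{Im}\lambda$ on the fast block and by $\ii\omega_j$ on slow block $j$. It is skew-symmetric, and $\|S\|\le|\lambda|$. Put $c_k=g_k-S\hx_k$ for $-1\le k\le K$. To include the origin, add an index $-2$ with $\hx_{-2}=c_{-2}=0$.

Take $-2\le k<l\le K$, and let $\Delta=\|\hat y_l-\hat y_k\|$. By Lemma~\ref{lem:fast}, $ba_l\le\mu\Delta/8$. The fast part of $c_l-c_k$ therefore differs from $\mu(\hat y_l-\hat y_k)$ by at most $2ba_l\le\mu\Delta/4$.

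The slow part of each of $c_k$ and $c_l$ has at most one nonzero coordinate. If this is coordinate $j$, then $A_j\le a_l$ and its modulus is $\rho_j/T_j\le ba_l$. Coordinate $j$ of $\hx_l-\hx_k$ has modulus at most $6\rho_j$. So the slow parts contribute at most $12b^2a_l^2\le\mu\Delta^2/4$ in absolute value to $\ip{c_l-c_k}{\hx_l-\hx_k}$. Altogether,
\[
\ip{c_l-c_k}{\hx_l-\hx_k}\ge\tfrac12\mu\Delta^2,\qquad \|c_l-c_k\|\le2\mu\Delta .
\]
Thus $\|c_l-c_k\|^2\le8\mu\ip{c_l-c_k}{\hx_l-\hx_k}$. Equivalently, the map $\hx_k\mapsto\hx_k-c_k/(4\mu)$ is nonexpansive. Let $Q$ be a nonexpansive extension of it, and define
\[
F=S+4\mu(I-Q).
\]
This operator is monotone, and its Lipschitz constant is at most $|\lambda|+8\mu\le\min\{q,1\}$. It satisfies $F(0)=0$ and $F(\hx_k)=g_k$ for $-1\le k\le K$. Since $\hx_{-1}=x_0$, SPolyakEG started at $x_0$ follows the constructed trajectory.

\emph{The residual.} For large $K$, we have $\|x_0\|^2=1+b^2T_1/\delta\le2b^2K/\delta$. By \eqref{eq:growth},
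\[
\|g_K\|^2\ge\frac{(1+\delta)^{J-1}}{5000\,K}\,\|x_0\|^2 .
\]
Also $\|F(x_K)\|\ge\|g_{K-1}\|-\|u_{K-1}\|\ge\|g_{K-1}\|-\|D_{K-1}\|\ge(1-\epsilon)^2\|g_K\|$. The theorem follows with $\vartheta=\frac12\log_4(1+\delta)$ and $K_0$ sufficiently large.
\end{proof}

Table~\ref{tab:cmp} compares these results with the earlier guarantees.

\begin{table}[ht]
\centering\small
\caption{Single-call methods on monotone $L$-Lipschitz equations, with $q=\gamma L$.}
\label{tab:cmp}
\begin{tabular}{lccc}
\toprule
& Popov \cite{COZ,She} & SPolyakEG \cite{Li} & SPolyakEG (this paper)\\
\midrule
Best iterate $O(1/K)$ & $q<1/2$ & $q\le5-2\sqrt6$ & $q<1$\\
Last iterate $O(1/K)$ & $q<1/2$ & -- & exactly $q\le1/\sqrt3$\\
$F(\hx_k)\to0$ can fail & $q\ge1/\sqrt3$ & -- & exactly $q\ge1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

SPolyakEG has two different stepsize thresholds. The Polyak correction extends convergence to all $\gamma L<1$. The $O(1/K)$ last-iterate rate holds exactly for $\gamma L\le1/\sqrt3$, and the delayed critical condition does not restore it beyond that value.

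Some questions remain open. We have not determined the worst-case last-iterate rate for $1/\sqrt3<\gamma L<1$, and the exponent $\vartheta$ of our construction is very small. The dimension of our examples grows with $K$, so the rate in a fixed dimension may be better. Finally, our upper bounds use the positive part in \eqref{eq:alg}, whereas the lower bound holds with or without it.

\begin{thebibliography}{99}\small
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{BSS} R.~S. Burachik, C.~A. Sagastiz\'abal and B.~F. Svaiter. $\varepsilon$-Enlargements of maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}. Kluwer, 1999.
\bibitem{CFG} Y.~Cai, G.~Farina, J.~Grand-Cl\'ement, C.~Kroer, C.-W. Lee, H.~Luo and W.~Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. \emph{NeurIPS}, 2024.
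\bibitem{COZ} Y.~Cai, A.~Oikonomou and W.~Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.
\bibitem{GLG} E.~Gorbunov, N.~Loizou and G.~Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. \emph{AISTATS}, 2022.
\bibitem{GTG} E.~Gorbunov, A.~Taylor and G.~Gidel. Last-iterate convergence of optimistic gradient method for monotone variational inequalities. arXiv:2205.08446, 2022.
\bibitem{HLPR} N.~J.~A. Harvey, C.~Liaw, Y.~Plan and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. arXiv:1812.05217, 2018.
\bibitem{Kor} G.~M. Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Ekonomika i Matematicheskie Metody} 12, 1976.
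\bibitem{Li} K.~Li. Single-call Polyak-type extragradient methods for monotone root-finding problems. arXiv:2610.05138, 2026.
\bibitem{MS} R.~D.~C. Monteiro and B.~F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. \emph{SIAM J. Optim.} 20, 2010.
\bibitem{NTV} Nguyen, Trinh and Vuong. The Popov's algorithm with optimal bounded stepsize for generalized monotone variational inequalities. Preprint, 2026 (cited from memory; not used in the proofs).
\bibitem{Pop} L.~D. Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes} 28, 1980.
\bibitem{RTBG} E.~K. Ryu, A.~B. Taylor, C.~Bergeling and P.~Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{SZ} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
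\bibitem{She} Y.~Shehu. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373, 2026.
\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A new projection method for variational inequality problems. \emph{SIAM J. Control Optim.} 37, 1999.
\bibitem{YCGL} T.~Yoon, S.~Choudhury, E.~Greenberg and N.~Loizou. Polyak-type extragradient methods for monotone root-finding problems. arXiv:2609.26581, 2026.
\bibitem{ZG} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.
\end{thebibliography}

\end{document}
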